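\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[breaklinks=true,colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{A One-Limit Proof of the Upper Bound on the Number of Nodes for Linear Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} How many nodes a neural network needs to separate two classes depends on the geometry of the classes. \citet{troost2018} showed that two finite sets with a disjoint convex hull decomposition into $L_1$ and $L_2$ parts can be made linearly separable by hidden layers of $L_1L_2$ and $L_1$ nodes, for every non-constant increasing activation function with a left asymptote. We prove this theorem in full in a few lines. We write down the whole network at once, with one scale parameter shared by both hidden layers, and let that parameter tend to infinity. The proof uses no distances, no error estimates and no geometry in the hidden layers, and it treats bounded and unbounded activation functions alike. The same network shows that monotonicity can be replaced by a condition on the two tails of the activation function.

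\medskip
\noindent\textbf{Keywords:} Neural networks, linear separability, disjoint convex hull decomposition, activation functions.

\section{Introduction}\label{sec:intro}

A neural network classifies a training set correctly once its hidden layers have made the classes linearly separable. Universal approximation guarantees that some network does so, but in choosing an architecture one also wants to know its size. A natural measure of the difficulty is the number of convex pieces into which the classes must be cut before pieces of different classes stop overlapping.

For threshold units it is classical that one layer can form half-spaces, the next their intersections, and the output a union of these \citep{lippmann1987}. \citet{an2015} bounded the size of rectified linear (ReLU) networks in terms of disjoint convex hull decompositions, and further ReLU constructions of this kind were given by \citet{an2017}, \citet{lee2024} and \citet{liu2026}. \citet[Theorem~9]{troost2018} extended the bound to all non-constant increasing activation functions with a left asymptote. This is the theorem we reprove. Theirs is the only earlier proof that we know in this generality. It passes through a growth lemma, a projection lemma and two intermediate separation theorems.

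Several related arguments make the weights large. For bounded sigmoids this is the usual way to imitate threshold units (see e.g.\ \citealp{sontag1990}). \citet{zhang2024} approximate ReLU networks, without extra nodes, by networks that use softplus, GELU or similar functions. \citet{monico2024} and \citet{sung2026} separate closed sets with two hidden layers through chains of separation lemmas, and \citet{chu2025} analyze a nested logistic formula with two scale parameters. Closest in method are \citet{sartor2025}, who study monotone interpolation. They form half-spaces and intersections from activation functions that saturate on one side only, taking a separate limit in each layer.

The wiring of our network and the idea of large weights come from these works. Our contribution is a simpler proof that the wiring works. We scale the weights and biases of both hidden layers by the same parameter. The theorem then follows from a single limit at each data point, and nothing has to be estimated or chosen between the layers.

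Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:main} proves the theorem and compares the proof with the earlier arguments. Section~\ref{sec:corr} treats multiple sets, shifted and non-monotone activation functions, and explicit weights. Section~\ref{sec:disc} concludes.

\section{Separating the parts}\label{sec:def}

All sets of data points are finite, non-empty subsets of $\mathbb{R}^n$, and $C(X)$ is the convex hull of $X$. Two sets are \textbf{linearly separable} if their convex hulls are disjoint. This certainly holds if some linear function is above a threshold on one set and below it on the other. A hidden node applies the activation function $f:\mathbb{R}\to\mathbb{R}$ to an affine function of the previous layer. Increasing means non-decreasing, and $f$ need not be continuous. The following definition is due to \citet{an2015}.

\begin{defn}
A \textbf{disjoint convex hull decomposition} of $X_1,\ldots,X_m$ is a way of writing $X_k=X_k^1\cup\dots\cup X_k^{L_k}$ such that $C(X_k^i)\cap C(X_l^j)=\emptyset$ for all $i,j$ whenever $k\neq l$.
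\end{defn}

Like the earlier proofs, ours starts from a hyperplane between each two parts of different classes. This is a textbook fact, and we include the usual proof for completeness.

\begin{lem}\label{lem:plane}
If $A$ and $B$ are finite and $C(A)\cap C(B)=\emptyset$, then some affine function $h$ is negative on $A$ and positive on $B$.
\end{lem}
\begin{proof}
By compactness there is a closest pair $p\in C(A)$, $q\in C(B)$. Put $w=q-p\neq0$. Moving $p$ towards a point $x\in A$ cannot bring it closer to $q$, so $w^Tx\leq w^Tp$. Likewise $w^Tx\geq w^Tq$ for $x\in B$. Since $w^Tq-w^Tp=\|w\|^2>0$, we can take $h(x)=w^Tx-b$ with any $b\in(w^Tp,w^Tq)$.
\end{proof}

\section{The general upper bound}\label{sec:main}

\begin{thm}[{\citealp[Theorem~9]{troost2018}}]\label{thm:main}
Let $X_1$ and $X_2$ be finite sets with a disjoint convex hull decomposition into $L_1$ and $L_2$ parts. Let $f$ be non-constant and increasing, with $f(s)\to0$ as $s\to-\infty$. Then there is a network with activation function $f$ and two hidden layers, of $L_1L_2$ and $L_1$ nodes, that maps $X_1$ and $X_2$ to linearly separable sets.
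\end{thm}

\begin{proof}
We have $f\geq0$ and $0<f(+\infty)\leq\infty$. Fix $\theta$ with $0<\theta<f(+\infty)$, and take affine functions $h_{ij}$ that are negative on $X_1^i$ and positive on $X_2^j$. For $t>0$ put
\begin{equation}\label{eqn:net}
y_i(x)=t\Bigl(\theta-\sum_{j=1}^{L_2}f\bigl(t\,h_{ij}(x)\bigr)\Bigr),
\qquad
F(x)=\sum_{i=1}^{L_1}f\bigl(y_i(x)\bigr).
\end{equation}
The $L_1L_2$ nodes $f(t\,h_{ij})$ form the first hidden layer, the $L_1$ nodes $f(y_i)$ form the second, and $F$ is a linear output. Fix $x$ and let $t\to\infty$.
\begin{itemize}
\item If $x\in X_1^i$, then $f(t\,h_{ij}(x))\to0$ for every $j$. So $y_i(x)\to+\infty$, and eventually $F(x)\geq f(y_i(x))>\theta$.
\item If $x\in X_2^j$, then $f(t\,h_{ij}(x))\to f(+\infty)>\theta$ for every $i$. So $y_i(x)\leq t\bigl(\theta-f(t\,h_{ij}(x))\bigr)\to-\infty$ for every $i$, and $F(x)\to0$.
\end{itemize}
There are finitely many points, so for large $t$ we have $F>\theta$ on $X_1$ and $F<\theta$ on $X_2$.
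\end{proof}

The hypotheses and the numbers of nodes are those of \citet{troost2018}, where non-constancy is a standing assumption. Exchanging the two sets if necessary gives a second layer of $\min(L_1,L_2)$ nodes.

The original proof starts from the same hyperplanes and then takes four steps, none of which is needed above.
\begin{enumerate}
\item It introduces a distance $\delta$ between transformed convex hulls and rescales until $f(x_0)/f(x_0+\delta)<1/L_2$ for some $x_0$, so that their Lemma~6 applies. We use only the signs of the $h_{ij}$ and the two limits of $f$.
\item It places one image inside a cube of side $\epsilon$ and the other outside a cube of side $L_2\epsilon$ (their Theorem~7). In our argument the number of terms in a sum plays no role.
\item It combines this with a projection lemma to show that, after the first layer, the image of $X_1$ avoids the convex hull of the image of $X_2$ (their Lemma~4 and Theorem~8). We take no convex hull outside the input space.
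\item It finds new hyperplanes between these images, which must again be scaled, and applies Theorem~7 once more. Our second layer is known in advance: its non-zero weights are $-t$ and its biases are $t\theta$.
\end{enumerate}

The bias $t\theta$ is what makes one limit enough. With a fixed bias, as in the intersection unit of \citet{sartor2025}, the second layer multiplies the small outputs of the first by a large weight, and this product has to be controlled. One must then either choose the two scales separately or assume a rate of decay, because $tf(-t)$ can tend to infinity. In~\eqref{eqn:net} the small outputs are compared with the constant $\theta$ before they are multiplied by $t$, so no rate is involved.

The proof also needs no auxiliary network. Building a threshold network and imitating its units by $f(ts)/f(+\infty)$ requires $f$ to be bounded. Building a ReLU network and imitating its units by a multiple of $f(ts)/t$ requires $f$ to grow linearly. These two routes together still miss functions such as $e^s$ and $\sqrt{\max(s,0)}$, which Theorem~\ref{thm:main} covers without a case distinction.

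\section{Corollaries and explicit weights}\label{sec:corr}

Nothing in this section is needed for Theorem~\ref{thm:main}. We first recover the extensions to multiple sets and to shifted asymptotes \citep[cf.][Corollaries~12 and~13]{troost2018}, the second without monotonicity. We then give a sufficient value of $t$.

\begin{cor}\label{cor:multiple}
Let $X_1,\ldots,X_m$ have a disjoint convex hull decomposition into $L_1,\ldots,L_m$ parts, and let $f$ be as in Theorem~\ref{thm:main}. Then hidden layers of $\sum_{k<l}L_kL_l$ and $\sum_{k<m}L_k$ nodes can make the sets pairwise linearly separable.
\end{cor}
\begin{proof}
For each $k<m$ take the network~\eqref{eqn:net} for the two sets $X_k$ and $X_{k+1}\cup\dots\cup X_m$, and place these networks side by side. The $k$th output separates $X_k$ from every $X_l$ with $l>k$.
\end{proof}

\begin{cor}\label{cor:tails}
Theorem~\ref{thm:main} and Corollary~\ref{cor:multiple} hold for every $f:\mathbb{R}\to\mathbb{R}$ that has a finite limit $c$ at $-\infty$ and satisfies $\liminf_{s\to+\infty}f(s)>c$.
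\end{cor}
\begin{proof}
Subtracting $c$ from $f$ can be compensated in the biases of the next layer, so let $c=0$. Take $0<\theta<\liminf_{s\to+\infty}f(s)$. The number $b$ in Lemma~\ref{lem:plane} ranges over an interval, so we may assume that no $h_{ij}$ vanishes at a data point.

Suppose that each of finitely many quantities $u_k$ tends to $+\infty$ or to $-\infty$. Then $\sum_kf(u_k)$ tends to $0$ if they all tend to $-\infty$, and has lower limit greater than $\theta$ otherwise. Apply this to the inner sums in~\eqref{eqn:net} at a data point $x$. We get $y_i(x)\to+\infty$ if $h_{ij}(x)<0$ for all $j$, and $y_i(x)\to-\infty$ otherwise. The first case occurs for some $i$ if $x\in X_1$, and for no $i$ if $x\in X_2$. Applying the same observation to the outer sum gives $F>\theta$ on $X_1$ and $F<\theta$ on $X_2$ for large $t$. The proof of Corollary~\ref{cor:multiple} is unchanged.
\end{proof}

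This includes the hyperbolic tangent and ELU, as well as the non-monotone GELU and SiLU. For the last three the bound can also be obtained by combining \citet{an2015} with \citet{zhang2024}.

\begin{cor}\label{cor:explicit}
In the setting of Theorem~\ref{thm:main}, let $L=\max(L_1,L_2)$, and let $\gamma>0$ be such that $h_{ij}\leq-\gamma$ on $X_1^i$ and $h_{ij}\geq\gamma$ on $X_2^j$ for all $i,j$. Choose $s>0$ such that $a=f(s)/3$ is positive and $Lf(-s)\leq a$. Then~\eqref{eqn:net} separates the sets for $\theta=2a$ and every $t\geq s/\min(\gamma,a)$.
\end{cor}
\begin{proof}
On $X_1^i$ we have $y_i\geq t(2a-a)\geq s$, so $F\geq3a$. On $X_2$ we have $y_i\leq t(2a-3a)\leq-s$ for every $i$, so $F\leq a$.
\end{proof}

For the logistic sigmoid $f(s)/f(-s)=e^s$, so $s=\ln(3L)$ will do. For $1+\tanh$ we can take $s=\frac12\ln(3L)$, and for the ReLU any $s>0$.

Finally, \citet{troost2018} also state results about a first layer with prescribed weights. Although we bypass them, their argument can be recorded as one inequality. Let $f$ be increasing, let $h_{ij}\leq x_0$ on $X_1^i$ and $h_{ij}\geq x_0+\delta$ on $X_2^j$, and let $f(h_{ij})\geq\mu$ at all data points. If $L_2(f(x_0)-\mu)<f(x_0+\delta)-\mu$, then for $x\in X_1^i$ and $x'\in X_2$
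\[
\sum_jf(h_{ij}(x))\leq L_2f(x_0)<f(x_0+\delta)+(L_2-1)\mu\leq\sum_jf(h_{ij}(x')).
\]
So the first layer makes each $X_1^i$ linearly separable from $X_2$. With $\mu=0$ this is the content of their Theorems~7 and~8. With $L_1=1$, $x_0=0$ and $\mu=f(-D)$, where all $h_{ij}\geq-D$ on the data, it is their separate criterion for the leaky ReLU (their Theorem~11).

\section{Conclusion}\label{sec:disc}

The bound of $L_1L_2$ and $L_1$ hidden nodes follows from one formula and one limit. The geometry of the data is used only to choose the first-layer hyperplanes. The rest of the network depends on the data only through $L_1$, $L_2$ and the scale $t$, and of the activation function only the two tails matter. Like the original theorem, the result says that suitable weights exist. It does not say that training finds them or that the number of nodes is minimal.

\end{document}
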